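\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{A strong law for multiple testing Normal means\\ given a few noisy controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional multiple testing of $m$ dependent Normal means relies on factors that leave weakly correlated residuals. These factors are usually defined by the whole covariance matrix and are not observed. We ask whether a few randomly chosen test statistics, which we call controls, can take their place. Without modification they cannot: for some covariance matrices, conditioning on any set of coordinates leaves all partial correlations close to $\pm1$. They can if each control receives independent noise whose variance is proportional to the control's resulting conditional variance. This rule uses only the covariance matrix of the controls. For every positive definite covariance matrix, $K$ such controls reduce the largest eigenvalue of the residual correlation matrix to $O(m/K)$ outside any prescribed fraction of the coordinates, with failure probability exponentially small in $K$. As a consequence, any number of controls that grows faster than $\log\log m$ gives the strong law of large numbers (SLLN) for the numbers of rejections and false rejections of every nondegenerate Normal sequence. No choice of factors achieves this with fewer. The exact threshold is $\log m$ for triangular arrays, and $\log m\,\log\log m$ if factors may never be discarded. The main tool is a dimension-free bound on the number of cells of a hyperplane arrangement near a Normal vector.
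\end{abstract}

\section{Introduction}

Let $\zeta\sim\mathsf N_m(\mu,\Sigma)$, and consider testing which entries of $\mu$ are zero. Under strong dependence, the proportion of hypotheses rejected by a multiple testing procedure (MTP) need not concentrate. A standard remedy is to write $\zeta=\mu+\eta+v$, where $\eta$ is generated by a few factors and $v$ is independent of them, and to work conditionally on the factors \cite{FHG,FKC}.

Chen and Doerge \cite{CD} pointed out that stability then depends on the \emph{correlation} matrix $\R_v$ of $v$, since a residual can have small covariances and still be strongly correlated. They say that $\zeta$ has a principal correlation structure (PCS) if
\begin{equation}\label{pcs}
\varpi_m:=m^{-2}\sum\nolimits_{i,j}|\R_v(i,j)|=O(m^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
Their conditional SLLN assumes PCS, a lower bound on the nonzero residual variances, and a homogeneity condition that links the decompositions for different $m$. To find the factors they search the spectral decomposition of $\Sigma$. This requires all of $\Sigma$, and the resulting $\eta$ is a function of the unobserved vector $\zeta-\mu$.

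When most means are zero, however, a few coordinates of $\zeta-\mu$ can be observed simply by picking test statistics at random. This leads to three questions. Can such statistics serve as the factors, whatever the dependence? Can the factors be built from their covariances alone? How many are needed for the SLLN, compared with the best possible factors?

\subsection{Main contributions}

Conditioning on the chosen statistics does not work, and neither does adding noise of a common variance to them, which amounts to ridge regression (Proposition~\ref{fail}). We instead choose the noise variances so that all controls have the same leverage. Theorem~\ref{main} shows that this rule, which sees only a $K\times K$ submatrix of $\Sigma$, decorrelates nearly all $m$ coordinates. Its constants do not depend on $m$ or on the condition number of $\Sigma$.

If the noise is calibrated on a submatrix of size polynomial in $K$, no coordinate has to be set aside, and the largest eigenvalue of $\R_v$ is $O(m\log K/K)$ (Theorem~\ref{rate}). Up to the logarithm, this is the best worst-case bound for any $K$ factors. In particular, random controls produce a PCS for every positive definite $\Sigma$.

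Theorem~\ref{slln} determines how many factors are needed to guarantee the SLLN under arbitrary dependence, in three settings. The lower bounds hold for all Normal factors, and random controls attain them. The resulting SLLN is uniform in the rejection threshold and needs none of the three assumptions above. Finally, when $\Sigma$ is unknown, $O(K)$ null replicates suffice to implement the method, however large $m$ is (Proposition~\ref{unknown}).

\subsection{Related work}

Laws of large numbers for the empirical distribution of correlated Normal variables are proved in \cite{AS,CD,Hou}, assuming that the average absolute correlation is small. The principal factor approximation of \cite{FHG} applies to any correlation matrix, but it controls residual covariances, and its criterion can require a power of $m$ factors. Negative controls are used in \cite{GS,WZHO} to estimate the factors of an assumed factor model. We assume no such model.

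The closest general result is the pinning lemma \cite{Mon,RT}, which says that conditioning on a few random coordinates makes the average covariance small. Eldan's decomposition \cite{Eld}, as interpreted in \cite{EM}, instead observes all coordinates with Normal noise. Recent pinning lemmas allow heavy tails \cite{ABH} or compare covariances with conditional means \cite{AHR}. None of these bounds is normalized by the conditional variances, as PCS requires. Proposition~\ref{fail} shows that the normalized statement is false for ordinary pinning. To our knowledge, Theorem~\ref{main} is the first pinning lemma for partial correlations.

Several tools are borrowed. Our equation for the noise is a regularized form of Tyler's equation \cite{Tyl,PCQ}, which is related to Forster's transform \cite{For}, and we solve it by an iteration like that for Lewis weights \cite{CP}. The proof of Theorem~\ref{main} uses the double sample of \cite{VC}, a median sketch as in \cite{Ind}, and a duality step in the spirit of Maurey--Nikishin factorization. Theorem~\ref{rate} adds leverage score sampling \cite{AM}. Concentration comes from the Gaussian H\"older inequality of \cite{CDP}, and our lower bounds adapt the second moment method for likelihood ratios.

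\subsection{Organization of article}

Section~\ref{model} defines the procedures and the noise rule, and Section~\ref{results} states the main results. Section~\ref{example} shows that unequal noise is necessary, and Section~\ref{disc} discusses what remains open. The longer proofs are in Appendix~\ref{proofs}. Appendix~\ref{appunknown} treats an unknown covariance matrix.

\section{Multiple testing Normal means with controls}\label{model}

Throughout, $\Sigma$ is positive definite. We write $[m]=\{1,\dots,m\}$, $A_I$ for the principal submatrix of $A$ on $I$, $\preceq$ for the positive semidefinite order, and $\op{\cdot}$ for the operator norm. The standard Normal density and distribution function are $\phi$ and $\Phi$. The number of zero means is $m_0$, and $\pi_{0,m}=m_0/m=1-\pi_{1,m}$.

\subsection{Conditional multiple testing}

A \emph{factor space} is a finite-dimensional linear space $\G$ of centered random variables that are jointly Normal with $\zeta$. Its dimension is the number of factors. It induces
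\[
\eta=\E[\zeta-\mu\mid\G],\qquad v=\zeta-\mu-\eta,
\]
and $v$ is independent of $\G$. Every decomposition considered in \cite{CD} has this form, with $\G$ the span of the $\eta_i$. Let $\Sigma_v$ be the covariance matrix of $v$, let $\sigma_i^2$ be its diagonal entries, and let $\R_{v,I}$ be the correlation matrix of $(v_i)_{i\in I}$. The symbols $\Pb_v$ and $\E_v$ refer to conditioning on the factors and on any random choices made in selecting them.

The \emph{conditional MTP} computes the p-value $p_i$ from the score $z_i=\zeta_i/\Sigma_{ii}^{1/2}$ and is assessed under $\Pb_v$. The \emph{adjusted conditional MTP} uses $z_i=(\zeta_i-\eta_i)/\sigma_i$, and makes a nonrandom decision if $\sigma_i=0$. In both cases $p_i=1-\Phi(z_i)$ or $p_i=2\Phi(-|z_i|)$. Set
\[
X_i(t)=1_{\{p_i\le t\}},\qquad R_m(t)=\sum_{i\le m}X_i(t),\qquad V_m(t)=\sum_{i\le m:\,\mu_i=0}X_i(t).
\]
The false discovery proportion is $\mathrm{FDP}_m=V_m/(R_m\vee1)$. We measure stability by
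\[
\Delta_m=m^{-1}\sup_{0\le t\le1}\max\bigl\{|R_m(t)-\E_vR_m(t)|,\ |V_m(t)-\E_vV_m(t)|\bigr\}.
\]
Unless stated otherwise, results apply to both MTPs and both kinds of p-value.

\subsection{Noisy controls}

Given $I\subset[m]$ with $|I|=K$ and variances $s_l>0$, let $\G$ be spanned by the \emph{noisy controls}
\[
y_l=\zeta_l-\mu_l+\sqrt{s_l}\,\xi_l,\qquad l\in I,
\]
where the $\xi_l$ are standard Normal and independent of each other and of $\zeta$. If $I$ is uniformly random, then with probability at least $1-K\pi_{1,m}$ all controls are null, and the factors are observed. Noise enters only the conditioning variables. Hence $0<\sigma_i^2\le\Sigma_{ii}$, and adjustment never reduces a standardized effect.

With $S=\operatorname{diag}(s_l)$, the \emph{leverage} of control $l$ is
\[
h_l=\sigma_l^2/s_l,\qquad\text{where}\quad\sigma_l^2=\bigl[(\Sigma_I^{-1}+S^{-1})^{-1}\bigr]_{ll}.
\]
We call the noise \emph{$\alpha$-calibrated} if $\alpha/2\le h_l\le2\alpha$ for all $l\in I$.

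\begin{lemma}\label{noise}
For every $\alpha\in(0,1/2]$ there are noise variances, depending only on $\Sigma_I$ and $\alpha$, for which every leverage equals $\alpha$.
\end{lemma}

\begin{proof}
The map $T(s)_l=\alpha^{-1}[(\Sigma_I^{-1}+S^{-1})^{-1}]_{ll}$ is continuous and preserves the coordinatewise order. It is bounded above by $s^0=(\Sigma_{ll}/\alpha)_{l\in I}$. If $\lambda$ is the least eigenvalue of $\Sigma_I$, then $s^0\ge\lambda\mathbf 1$ and $T(\lambda\mathbf 1)\ge\lambda\mathbf 1/(2\alpha)\ge\lambda\mathbf 1$. So the iterates of $T$ from $s^0$ decrease to a positive fixed point.
\end{proof}

The following geometric description is used in the proofs. Write $\zeta_i-\mu_i=\ip{u_i,g}$, where $g\sim\mathsf N_m(0,\Id)$ and the $u_i$ are linearly independent. The covariance matrix of $g$ given the controls is
\[
\Gamma=\Bigl(\Id+\sum\nolimits_{l\in I}u_lu_l^\top/s_l\Bigr)^{-1}.
\]
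Thus $\R_v$ is the Gram matrix of the unit vectors $w_i=\Gamma^{1/2}u_i/\sigma_i$, and $\op{\R_{v,G}}=\op{\sum_{i\in G}w_iw_i^\top}$ for $G\subset[m]$. Multiplying $\Gamma^{-1}$ by $\Gamma^{1/2}$ on both sides gives
\begin{equation}\label{identity}
\Id-\Gamma=\sum\nolimits_{l\in I}h_lw_lw_l^\top .
\end{equation}

\section{SLLN for the Normal means problem with noisy controls}\label{results}

By \eqref{identity}, calibrated noise gives $\op{\R_{v,I}}\le2/\alpha$, so the controls themselves are decorrelated. The difficulty is to pass to the other coordinates. The noise depends on the sample $I$, the dimension is unbounded, and the $\sigma_i$ can be arbitrarily small. We therefore encode residual correlations by signs, which do not depend on scale.

\subsection{Sign patterns near a Normal vector}

\begin{lemma}\label{cells}
Let $u_1,\dots,u_p\in\mathbb R^m$ be linearly independent, $g\sim\mathsf N_m(0,\Id)$ and $r>0$. Let $N$ be the number of distinct sets $\{j:\ip{\theta,u_j}>0\}$ with $|\theta-g|\le r$. Then
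\[
\E N\le\exp\bigl\{\tfrac32(pr)^{2/3}\bigr\}.
\]
\end{lemma}

\begin{proof}
A family of sets shatters $T$ if its intersections with $T$ include every subset of $T$. By Pajor's lemma \cite{Paj}, a finite family has at most as many members as there are sets that it shatters.

Suppose that our family shatters $T$. The image of the ball $\{|\theta-g|\le r\}$ under $\theta\mapsto(\ip{\theta,u_j})_{j\in T}$ is compact and convex, and it meets every closed orthant. No linear functional is strictly positive on such a set, so it contains $0$. Hence the projection of $g$ on the span of $\{u_j:j\in T\}$ has length at most $r$. For $\lambda>0$, this event has probability
\[
\Pb(\chi^2_{|T|}\le r^2)\le e^{\lambda r^2/2}(1+\lambda)^{-|T|/2}.
\]
Summing over $T$ gives $\E N\le\exp(\lambda r^2/2+p\lambda^{-1/2})$. Take $\lambda=(p/r^2)^{2/3}$.
\end{proof}

\subsection{Residual correlations given the controls}

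Put $C_0=6000$ and $\eps_\alpha=\alpha^{1/3}\log(1/\alpha)$, so that $\eps_\alpha\to0$ as $\alpha\to0$.

\begin{theorem}\label{main}
Let $\alpha\in(0,1/8]$ and $1\le K\le m/2$, and let $I$ be a uniformly random $K$-subset of $[m]$. With probability at least $1-\exp(-\eps_\alpha K/2)$, the following holds for every $\alpha$-calibrated noise on $I$. There is a set $G\subset[m]$ such that
\begin{equation}\label{conclusion}
|G|\ge(1-C_0\eps_\alpha)m\qquad\text{and}\qquad\op{\R_{v,G}}\le\frac{C_0m}{\alpha K}.
\end{equation}
\end{theorem}

The exceptional coordinates disappear if the noise is calibrated on a larger random set. Only covariances are needed on that set, and its members need not be null.

\begin{theorem}\label{rate}
Let $2\le K\le m$. Set $L=K^4$ if $2K^4\le m$, and $L=m$ otherwise. Let $H$ be a uniformly random $L$-subset of $[m]$, and let $(s_l)_{l\in H}$ be given by Lemma~\ref{noise} with $\alpha=K/(96L\log K)$. Draw $K$ controls independently and uniformly from $H$, giving each draw $l$ its own noise of variance $Ks_l/L$. Then, for an absolute constant $C$ and with probability at least $1-5K^{-2}$,
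\[
\op{\R_v}\le\frac{Cm\log K}{K}\qquad\text{and}\qquad\varpi_m\le\Bigl(\frac{C\log K}{K}\Bigr)^{1/2}.
\]
\end{theorem}

So for any $\delta<1/2$, about $m^{2\delta}\log m$ random controls give \eqref{pcs} with high probability. The first bound cannot be improved by more than the logarithm, even with arbitrary factors. Indeed, take unit variances and $K+1\le m$ independent groups of nearly equal size, with correlation $1/2$ within each group. For any $K$ factors, $\op{\R_v}\ge\op{\Sigma_v}$. The latter is at least the $(K+1)$th largest eigenvalue of $\Sigma$, which is at least $\frac12\lfloor m/(K+1)\rfloor$.

\subsection{Concentration of the number of conditional rejections}

\begin{lemma}\label{conc}
Suppose that all $\sigma_i>0$ and $\op{\R_{v,G}}\le\tau$. Suppose that, given the factors, each $p_i$ is a function of the $i$th coordinates of finitely many independent copies of $v$. Then for every $T\subset[m]$ and $\delta\in(0,1)$,
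\[
\Pb_v\Bigl(\sup_t\Bigl|\sum_{i\in T}\{X_i(t)-\E_vX_i(t)\}\Bigr|>m-|G|+2\delta m\Bigr)\le\frac2\delta\,e^{-2\delta^2m/\tau}.
\]
\end{lemma}

\begin{proof}
Indices outside $G$ contribute at most $m-|G|$, so assume $T\subset G$. Theorem~1(i) of \cite{CDP} states the following. If centered jointly Normal vectors $Z_i$ have a joint covariance matrix at most $\tau$ times its block diagonal part, then
\[
\E\prod\nolimits_i f_i(Z_i)\le\prod\nolimits_i\bigl(\E f_i(Z_i)^\tau\bigr)^{1/\tau}\quad\text{for all measurable }f_i\ge0.
\]
This applies when $Z_i$ lists the copies of $v_i$. Let $F(t)=m^{-1}\sum_{i\in T}X_i(t)$ and $\bar F=\E_vF$. With Hoeffding's lemma we obtain $\E_v\exp\{\lambda m(F(t)-\bar F(t))\}\le\exp(m\tau\lambda^2/8)$ for real $\lambda$. So each one-sided deviation by $\delta$ has probability at most $e^{-2\delta^2m/\tau}$, and the same holds for left limits.

Let $t_a=\inf\{t:\bar F(t)\ge a\delta\}$ for integers $1\le a\le\bar F(1)/\delta$. By monotonicity and $F(1)=\bar F(1)$, the event $\sup|F-\bar F|>2\delta$ forces $\bar F(t_a)-F(t_a)>\delta$ or $F(t_a-)-\bar F(t_a-)>\delta$ for some $a$. A union bound finishes the proof.
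\end{proof}

In particular, whenever \eqref{conclusion} holds,
\begin{equation}\label{dkw}
\Pb_v(\Delta_m>C_0\eps_\alpha+2\delta)\le4\delta^{-1}\exp(-2\delta^2\alpha K/C_0).
\end{equation}

\subsection{The number of factors needed for the SLLN}

A \emph{factor system} is a sequence of factor spaces $\G_m$, jointly Normal with each other and with all the test statistics. It may also be selected at random independently of the test statistics, in which case joint Normality is required given the selection. We consider three settings, each with its own scale $\ell_m$.

\begin{center}
\begin{tabular}{cll}
\hline
& Model and factors & $\ell_m$\\
\hline
(S) & the first $m$ terms of one Normal sequence; any $\G_m$ & $\log\log m$\\
(A) & row $m$ of a jointly Normal triangular array; any $\G_m$ & $\log m$\\
(N) & as in (S), with nested spaces $\G_1\subset\G_2\subset\cdots$ & $\log m\,\log\log m$\\
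\hline
\end{tabular}
\end{center}

\begin{theorem}\label{slln}
Fix one of the settings and a nondecreasing sequence of nonnegative integers $k_m$.
\begin{enumerate}
\item[(i)] Suppose that $k_m/\ell_m\to\infty$. For every model with positive definite covariance matrices, there is a system of at most $k_m$ randomly drawn noisy controls for which $\Delta_m\to0$ a.s. The indices and noise variances do not depend on $\mu$. If also $\liminf\pi_{0,m}>0$, the adjusted conditional MTP satisfies $\mathrm{FDP}_m(t)-\E_v\mathrm{FDP}_m(t)\to0$ a.s.\ for each $t\in(0,1)$.
\item[(ii)] Suppose that $\liminf k_m/\ell_m<\infty$, and let $t\in(0,1/2)$. There is a model with $\mu=0$ and positive definite covariance matrices, with unit variances and all correlations in $\{0,1/2\}$, such that every factor system with $\dim\G_m\le k_m$ has
\[
\Pb\Bigl(\limsup_{m\to\infty}m^{-1}\{R_m(t)-\E_vR_m(t)\}>0\Bigr)>0.
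\]
\end{enumerate}
In setting (S), if $\pi_{1,m}=O((\log m)^{-1-\delta})$ for some $\delta>0$, then a.s.\ the controls in (i) are all null for all large $m$.
\end{theorem}

The last statement means that, under mild sparsity, the SLLN holds for a procedure that requires no estimate of $\eta$. It covers both sparse regimes simulated in \cite{CD}.

\section{An example for which the SLLN fails with equal noise}\label{example}

\begin{proposition}\label{fail}
Let $p\ge1$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a positive definite $p\times p$ correlation matrix for which, given any set of coordinates, all remaining partial correlations exceed $\rho$ in absolute value.
\item[(ii)] There is a positive definite $2p\times2p$ correlation matrix with the following property. For every set of controls and every common noise variance $s\ge0$, all residual correlations among the non-controls in one of the two halves exceed $\rho$ in absolute value.
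\item[(iii)] There is a centered Normal sequence for which the two-sided adjusted conditional MTP violates even the weak law at each $t\in(0,1)$, for any choice of at most $m/8$ controls with a common noise variance.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Sigma_{ij}=\sum_{r=0}^{p-1}\gamma^r(ij)^r$ with $\gamma>0$. For $|I|=k$ and $i,j\notin I$, the partial covariance is the minor of $\Sigma$ with rows $(I,i)$ and columns $(I,j)$, divided by $\det\Sigma_I$. By the Cauchy--Binet formula this minor is
\[
\gamma^{k(k+1)/2}\{W(I,i)W(I,j)+O(\gamma)\},
\]
where the $W$'s are nonzero Vandermonde determinants. So each of the finitely many partial correlations tends to $\pm1$ as $\gamma\to0$. Rescaling to unit variances does not change them.

(ii) Use (i) for the first half. By continuity there is $s_0>0$ such that this half has the stated property for all $s\le s_0$. Let the second half be independent of the first and equicorrelated with correlation $1-\kappa$. For $s>s_0$ we have $\Gamma\succeq(1+2p/s_0)^{-1}\Id$, so $\sigma_i^2\ge(1+2p/s_0)^{-1}$. In the second half,
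\[
2\{1-\R_v(i,j)\}\sigma_i\sigma_j\le\operatorname{Var}(v_i-v_j)\le2\kappa.
\]
A small enough $\kappa>0$ gives the claim.

(iii) Place independent copies of (ii), with $\rho=1/2$, on the blocks $(2^{j-1},2^j]$ for $j\ge2$. At $m=2^j$, at least $m/8$ residuals have pairwise absolute correlations above $1/2$. Let $z=\Phi^{-1}(1-t/2)$. By Mehler's expansion \cite[Lemma 2]{CD}, the covariance of two null rejection indicators with correlation $r$ is a power series in $r^2$ with nonnegative coefficients and first term $2z^2\phi(z)^2r^2$. So the bounded, centered variable $m^{-1}\{R_m(t)-\E_vR_m(t)\}$ has variance at least $z^2\phi(z)^2/128$.
\end{proof}

\section{Discussion}\label{disc}

For the SLLN under arbitrary dependence, randomly chosen test statistics with calibrated noise are as effective as the best factors. The thresholds are worst-case statements, and a particular model may need far fewer factors. Our constants are not optimized, and we make no claim about performance at moderate $K$.

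Two questions remain open. We do not know whether $K$ random controls can always achieve a mean squared residual correlation of order $1/K$, which would remove the logarithm from the second bound of Theorem~\ref{rate}. Also, the factors are observed only when the controls are null. If a fixed fraction of the means is nonzero, the theorems still hold, but an implementation would have to tolerate non-null controls.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

Write $n=\alpha K$, $\eps=\eps_\alpha$ and $c=C_0/4=1500$. We may assume $n\ge1$ and $C_0\eps<1$, since otherwise $G=[m]$ or $G=\varnothing$ works. For calibrated noise, \eqref{identity} gives
\begin{equation}\label{two}
\tr(\Id-\Gamma)\le2n,\qquad\sum\nolimits_{l\in I}\ip{x,w_l}^2\le2|x|^2/\alpha\quad\text{for all }x.
\end{equation}
Call $I$ \emph{bad} if \eqref{conclusion} has no solution $G$ for some calibrated noise.

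\textbf{Step 1: reduction to one direction.} Let $F(x)=\sum_{i\le m}\min(\ip{x,w_i}^2,1)$. We claim that $G$ exists if $F(x)\le c\eps m$ whenever $|x|^2\le\eps n$.

Since $F(ax)\le a^2F(x)$ for $a\ge1$, this hypothesis gives $F(x)\le cm(\eps+|x|^2/n)$ for all $x$. Average over $x\sim\mathsf N_m(0,Y)$, where $Y\succeq0$. A standard Normal $Z$ has $\E\min(Z^2,1)=1-2\phi(1)>1/2$, so
\[
\sum\nolimits_i\min(w_i^\top Yw_i,1)\le2c\eps m+\tau\tr Y,\qquad\tau:=2cm/n.
\]
Semidefinite duality applies to the following program because $f=0$ satisfies its matrix constraint strictly. It gives
\[
\min\Bigl\{\sum_i(1-f_i):f\in[0,1]^m,\ \sum_if_iw_iw_i^\top\preceq\tau\Id\Bigr\}
=\sup_{Y\succeq0}\Bigl\{\sum_i\min(w_i^\top Yw_i,1)-\tau\tr Y\Bigr\}.
\]
The right side is at most $2c\eps m$. For a minimizer $f$, the set $G=\{i:f_i\ge1/2\}$ omits at most $4c\eps m$ indices and has $\op{\R_{v,G}}\le2\tau$. This proves the claim.

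For each bad $I$ we may therefore fix a calibrated noise and a vector $x$ with $|x|^2\le\eps n$ such that the numbers $t_i=\ip{x,w_i}^2$ satisfy
\begin{equation}\label{witness}
\sum\nolimits_{i\le m}\min(t_i,1)>c\eps m,\qquad\sum\nolimits_{l\in I}t_l\le2\eps K.
\end{equation}

\textbf{Step 2: a random set that is underrepresented in $I$.} Let $q$ be the least odd integer with $q\ge2\log(1/\alpha)$. As $\log(1/\alpha)\ge2$, we have $q\le3\log(1/\alpha)$ and $2(4/5)^q\le\eps$. Enlarge $I$ to a set $J$ by adding $K$ indices drawn uniformly without replacement from its complement. Independently of $(I,J)$, take independent $g_1,\dots,g_q\sim\mathsf N_m(0,\Id)$ and $U$ uniform on $[\eps,1+\eps]$.

Condition on a bad $I$. Call $a\le q$ \emph{regular} if $|(\Id-\Gamma^{1/2})g_a|^2\le20n$. Since $(\Id-\Gamma^{1/2})^2\preceq\Id-\Gamma$, Markov's inequality and \eqref{two} show that $a$ is regular with probability at least $9/10$. Put $Z_{ai}=|\ip{g_a,w_i}|$ if $a$ is regular and $Z_{ai}=\infty$ otherwise. Let $M_i$ be the median of $Z_{1i},\dots,Z_{qi}$. Both $\{Z_{ai}<1/4\}$ and $\{Z_{ai}>2\}$ have probability below $1/5$. So the binomial Chernoff bound gives
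\[
\Pb(M_i\notin[1/4,2]\mid I)\le2(4/5)^q\le\eps.
\]

Define $B=\{i\le m:t_i>UM_i^2\}$. Integrating first over $U$ gives
\[
\tfrac14\min(t_i,1)-2\eps\le\Pb(i\in B\mid I)\le16t_i+\eps.
\]
Given $I$, the sets $B$ and $J$ are independent, and each index lies in $J$ with probability at least $K/m$. So by \eqref{witness}, the variable $D=|B\cap J|-4|B\cap I|$ satisfies
\[
\E[D\mid I]\ge(c/4-2-4\cdot33)\eps K\ge200\eps K.
\]
Since $D\le K$, it follows that $\Pb(D\ge100\eps K\mid I)\ge100\eps$. Setting $B=\varnothing$ when $I$ is not bad, we obtain
\begin{equation}\label{lowerD}
\Pb(D\ge100\eps K)\ge100\eps\,\Pb(I\text{ is bad}).
\end{equation}

\textbf{Step 3: there are few possible sets.} Let $x'=x/\sqrt U$, so that $|x'|^2\le n$. An index belongs to $B$ exactly when it belongs to a majority of the sets $B_a=\{i:Z_{ai}<|\ip{x',w_i}|\}$. Write $P(\theta)=\{i\in J:\ip{\theta,u_i}>0\}$.

If $a$ is regular, then $i\in B_a$ exactly when $\ip{g_a+x',w_i}$ and $\ip{g_a-x',w_i}$ have opposite signs. These numbers are a.s.\ nonzero, and they equal $\ip{\theta_a^\pm,u_i}/\sigma_i$ with $\theta_a^\pm=\Gamma^{1/2}(g_a\pm x')$. Hence $B_a\cap J$ is the symmetric difference of $P(\theta_a^+)$ and $P(\theta_a^-)$, and
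\[
|\theta_a^\pm-g_a|\le\sqrt{20n}+\sqrt n\le\sqrt{30n}.
\]
If $a$ is not regular, or $I$ is not bad, the empty set has the same description with $\theta_a^\pm=g_a$.

Let $N_a$ be the number of sets $P(\theta)$ with $|\theta-g_a|\le\sqrt{30n}$. We have shown that a.s.\ $B\cap J$ lies in a family of at most $\prod_aN_a^2$ sets. This family depends only on $(J,g_1,\dots,g_q)$, and in particular not on which half of $J$ is $I$. Given $J$, the $N_a$ are independent, and Lemma~\ref{cells} gives
\[
\E[N_a\mid J]\le\exp\{\tfrac32(120\alpha)^{1/3}K\}\le\exp(8\alpha^{1/3}K).
\]

\textbf{Step 4: a union bound.} Given $(J,g_1,\dots,g_q)$, the set $I$ is a uniformly random half of $J$. For fixed $T\subset J$, the count $|T\cap I|$ is hypergeometric. Its moment generating function is at most that of the Binomial$(|T|,1/2)$ law \cite[Theorem 4]{Hoe}. Thus
\[
\E\exp\{(|T|-4|T\cap I|)/2\}\le\{e^{1/2}(1+e^{-2})/2\}^{|T|}\le1.
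\]
By Markov's inequality, a union bound and $\min(1,y)\le\sqrt y$,
\[
\Pb(D\ge100\eps K\mid J,g_1,\dots,g_q)\le\min\Bigl(1,e^{-50\eps K}\prod\nolimits_aN_a^2\Bigr)\le e^{-25\eps K}\prod\nolimits_aN_a.
\]
As $8q\alpha^{1/3}\le24\eps$, taking expectations gives $\Pb(D\ge100\eps K)\le e^{-\eps K}$. Finally, $\eps K\ge\log(1/\alpha)$ because $n\ge1$, so $1/\eps\le\alpha^{-1/3}\le e^{\eps K/3}$. Now \eqref{lowerD} gives $\Pb(I\text{ is bad})\le e^{-\eps K/2}$. \qed

\subsection{Proof of Theorem \ref{rate}}

Let $n=\alpha L=K/(96\log K)$. We may assume $n\ge1$. Let $\Gamma$, $w_i$ and $\R^H$ be the quantities obtained when all of $H$ is used as controls, with variances $s_l$.

If $H=[m]$, then \eqref{identity} gives $\op{\R^H}\le m/n$. Otherwise $K^{-4}\le\alpha\le K^{-3}$, so $\eps_\alpha\le4K^{-1}\log K\le1/n$ and $\eps_\alpha L/2\ge K^2$. Each index outside $G$ adds at most $1$ to $\op{\sum w_iw_i^\top}$. So Theorem~\ref{main} gives $\op{\R^H}\le2C_0m/n$ with probability at least $1-K^{-2}$.

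Now fix $H$, and let $\tilde\Gamma$ correspond to the $K$ drawn controls $l_1,\dots,l_K$. Then
\[
\Gamma^{1/2}\tilde\Gamma^{-1}\Gamma^{1/2}=\sum\nolimits_{r=1}^KK^{-1}\bigl(\Gamma+nw_{l_r}w_{l_r}^\top\bigr).
\]
By \eqref{identity}, this sum has mean $\Id$, and it acts as the identity on the orthogonal complement of $\{w_l:l\in H\}$. The span of these vectors has dimension at most $2K^4$.

The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} implies the following. A sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $b$, whose mean is $\Id$, has its spectrum in $[1/2,2]$ with probability at least $1-2de^{-1/(8b)}$. Here $b=2n/K$, so the failure probability is at most $4K^{-2}$.

On the remaining event, $\frac12\Gamma\preceq\tilde\Gamma\preceq2\Gamma$. The residual covariance matrix at most doubles and the residual variances at most halve, so $\op{\R_v}\le4\op{\R^H}\le8C_0m/n$. Finally, $\varpi_m^2\le m^{-2}\tr\R_v^2\le\op{\R_v}/m$. \qed

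\subsection{Proof of Theorem \ref{slln}(i)}

Consider (S) and (N). Choose nondecreasing integers $b_j\to\infty$ such that, for all $j\ge j_0$, we have $64\le b_j\le\log j$ and
\[
b_j^2\log j\le k_{2^j}\ \text{ in (S)},\qquad jb_j^2\log j\le k_{2^j}\ \text{ in (N)}.
\]
Put $K_j=\lfloor b_j\log j\rfloor$ and $\alpha_j=b_j^{-1/2}$, and use no controls before time $2^{j_0}$. At each time
\[
M=2^j+\lfloor a2^j/b_j\rfloor,\qquad j\ge j_0,\quad0\le a<b_j,
\]
draw a uniformly random $K_j$-subset of $[M]$. In (S), it replaces the earlier controls, and its noise is given by Lemma~\ref{noise} with leverage $\alpha_j$. In (N), it is added to the earlier controls. In that case we apply Lemma~\ref{noise} and Theorem~\ref{main} to the covariance matrix of $(\zeta_i)_{i\le M}$ given the earlier controls, which is positive definite. In both settings $\dim\G_m\le k_m$.

We have $\eps_{\alpha_j}\to0$, $\eps_{\alpha_j}\ge\alpha_j$ and $\alpha_jK_j/\log j\to\infty$. So for every $\delta>0$ the failure probabilities in Theorem~\ref{main} and in \eqref{dkw} are summable over the times $M$. By the Borel--Cantelli lemma, a.s.\ \eqref{conclusion} holds at all large times $M$ and $\Delta_M\to0$. By \eqref{dkw} and $\Delta_M\le1$, also $\E_v\Delta_M\to0$ a.s. The factors do not change until the next draw, so until then $\Delta_m\le\Delta_M+1/b_j+2^{-j}$. Thus $\Delta_m\to0$ and $\E_v\Delta_m\to0$ a.s.

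In (A), draw $\lfloor b_m\log m\rfloor\le\min(k_m,m/2)$ controls from row $m$ with leverage $b_m^{-1/2}$, where $b_m\to\infty$. The same bounds are then summable over $m$.

For the adjusted procedure, $\E_vR_m\ge\E_vV_m=m_0t$. Let $r_m=\E_vV_m/\E_vR_m$. From $V_m=\mathrm{FDP}_mR_m$ we get $|\mathrm{FDP}_m-r_m|\le2\Delta_m/(\pi_{0,m}t)$. Hence
\[
|\mathrm{FDP}_m-\E_v\mathrm{FDP}_m|\le2(\Delta_m+\E_v\Delta_m)/(\pi_{0,m}t)\to0\quad\text{a.s.}
\]
Under the sparsity condition in (S), the expected total number of non-null controls is $O(\sum_jb_jK_jj^{-1-\delta})$, which is finite. This proves the last statement of the theorem. \qed

\subsection{Proof of Theorem \ref{slln}(ii)}

We bound the probability below by a constant that does not depend on the factor system. By conditioning, it therefore suffices to treat nonrandom systems. Norms and projections of random variables are taken in $L^2$.

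Let $\psi(s)$ be the probability that a $\mathsf N_1(0,s)$ score is rejected at level $t$. Then $\psi(1)=t$. Since $t<1/2$, there are $0<c_1\le c_2$, depending only on $t$, such that $c_1\le\psi'\le c_2$ on $[1,2]$ for both kinds of p-value. Choose $A\ge1$ with $k_m\le A\ell_m$ infinitely often, and set
\[
a_*=\frac{c_1}{16c_2},\qquad b=\frac{26A}{a_*},\qquad\beta=b^{-1/2}<\frac12,\qquad\gamma=\frac{c_1\beta}{32}.
\]

\textbf{Step 1: the model.} In (A), let block $B_j$ be row $j$, and let $m_j=j$. In (S) and (N), let $m_j=2^j$, $B_1=\{1,2\}$ and $B_j=(2^{j-1},2^j]$ for $j\ge2$. Split $B_j$ into $d_j\le1+b\log(j+1)$ groups of size at most $n_j=\lceil m_j/(b\log(j+1))\rceil$. For $i$ in group $r$ of block $j$, set
\[
\zeta_i=(g_{jr}+e_i)/\sqrt2,
\]
where all the $g_{jr}$ and $e_i$ are independent standard Normal variables. The covariance matrix of block $j$ has norm at most $n_j$.

\textbf{Step 2: the factors often explain little variance.} Let $\bar a_j$ be the average of $\Vert\eta_i\Vert^2$ over the $m_j$ statistics tested at time $m_j$. We show that $\mathcal J=\{j:\bar a_j\le a_*\}$ has positive upper density.

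Let $T_l(\G)$ be the trace of the product of the projections on $\G$ and on the span of block $l$. The blocks are orthogonal, so $\sum_lT_l(\G)\le\dim\G$. The total variance that $\G$ explains in block $l$ is at most $n_lT_l(\G)$.

By monotonicity of $k_m$, there are infinitely many $J$ with $k_{m_J}\le A\log J$ in (A) and (S), and with $k_{m_J}\le AJ\log J$ in (N). Take such a $J$, large enough that $n_l\le3m_l/(b\log J)$ for all $l>J/4$. Let $J/2<j\le J$. In (A), $\bar a_j\le3A/b$. In the other settings,
\[
\bar a_j\le2^{-J/4}+\frac3{b\log J}\sum_{l\le j}2^{l-j}T_l(\G_{m_j}),
\]
where the first term accounts for the blocks $l\le J/4$. In (S), this is at most $2^{-J/4}+3A/b$. In (N), we have $T_l(\G_{m_j})\le T_l(\G_{m_J})$. Summing the geometric series then shows that the average of $\bar a_j$ over $J/2<j\le J$ is at most $2^{-J/4}+12A/b$.

In all settings, for large $J$ this average is at most $13A/b=a_*/2$. So at least half of these $j$ lie in $\mathcal J$. In particular, $\sum_{j\in\mathcal J}1/(j+1)=\infty$.

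\textbf{Step 3: inflating one block.} Let $L_j$ be the likelihood ratio of $\mathsf N_{d_j}(0,(1+\beta)\Id)$ to $\mathsf N_{d_j}(0,\Id)$, evaluated at $(g_{jr})_r$. Define $d\mathbb Q_j=L_j\,d\Pb$. The $L_j$ are independent with mean $1$, and
\begin{equation}\label{lr}
\E L_j^2=(1-\beta^2)^{-d_j/2}\le e^{\beta^2d_j}\le2(j+1).
\end{equation}
Let $\Pi$ be the projection on the span of $(g_{jr})_r$. Under $\mathbb Q_j$, any linear combination $h$ of the statistics and factors is centered Normal with variance $\Vert h\Vert^2+\beta\Vert\Pi h\Vert^2$. At time $m_j$, the average of $\Vert\Pi\zeta_i\Vert^2$ is at least $1/4$.

Let $Y_j=m_j^{-1}\{R_{m_j}(t)-\E_vR_{m_j}(t)\}$, where $\E_v$ is still computed under $\Pb$. For the conditional MTP, the $\mathbb Q_j$-mean of $X_i-\E_vX_i$ is
\[
\psi(1+\beta\Vert\Pi\zeta_i\Vert^2)-\psi(1+\beta\Vert\Pi\eta_i\Vert^2)\ge c_1\beta\Vert\Pi\zeta_i\Vert^2-c_2\beta\Vert\eta_i\Vert^2.
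\]
For the adjusted MTP, this mean is $\psi(1+\beta\Vert\Pi v_i\Vert^2/\sigma_i^2)-t$ if $\sigma_i>0$, and $0$ otherwise. As $\sigma_i\le1$, in either case it is at least
\[
c_1\beta\Vert\Pi v_i\Vert^2\ge c_1\beta\bigl(\tfrac12\Vert\Pi\zeta_i\Vert^2-\Vert\eta_i\Vert^2\bigr).
\]
So for both procedures and $j\in\mathcal J$, the $\mathbb Q_j$-mean of $Y_j$ is at least $\beta(c_1/8-c_2a_*)=2\gamma$. Since $Y_j\le1$, this gives $\mathbb Q_j(Y_j>\gamma)\ge\gamma$.

\textbf{Step 4: Bessel's inequality.} Let $E_N=\{Y_j>\gamma\text{ for some }j\ge N\}$, and suppose that $\Pb(E_N)\le\gamma/2$. Then $\E[(L_j-1)1_{E_N}]\ge\gamma/2$ for all $j\in\mathcal J$ with $j\ge N$. The variables $L_j-1$ are orthogonal, so Bessel's inequality and \eqref{lr} give
\[
1\ge\sum_{j\in\mathcal J,\ j\ge N}\frac{\gamma^2}{8(j+1)}=\infty,
\]
a contradiction. Hence $\Pb(E_N)>\gamma/2$ for every $N$, and $\Pb(\limsup_jY_j\ge\gamma)\ge\gamma/2$. \qed

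\section{Noisy controls with an unknown covariance matrix}\label{appunknown}

Suppose that, besides $\zeta$, we observe $50K+N$ independent $\mathsf N_m(0,\Sigma)$ replicates, where $N>K$. Draw $I$ as in Theorem~\ref{main}. Compute the noise by applying Lemma~\ref{noise} to the sample second moment matrix $\hat\Sigma_I$ of the first $50K$ replicates. Add independent noise with these variances to the controls of $\zeta$ and of the other $N$ replicates. This gives a vector $y$ and an $N\times K$ matrix $Y$.

Regress coordinate $i$ of these $N$ replicates on $Y$, obtaining coefficients $\hat\beta_i$ and the unbiased residual variance $\hat\sigma_i^2$. Compute $p_i$ by referring
\[
\frac{\zeta_i-\hat\beta_i^\top y}{\hat\sigma_i\{1+y^\top(Y^\top Y)^{-1}y\}^{1/2}}
\]
to Student's distribution with $N-K$ degrees of freedom.

\begin{proposition}\label{unknown}
For every $\mu$, every positive definite $\Sigma$ and every $\delta\in(0,1)$, these p-values satisfy
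\[
\Pb\Bigl(\sup_t|m^{-1}V_m(t)-\pi_{0,m}t|>C_0\eps_\alpha+2\delta\Bigr)
\le K\pi_{1,m}+2e^{-K/2}+e^{-\eps_\alpha K/2}+\frac2\delta e^{-2\delta^2\alpha K/C_0}.
\]
\end{proposition}

\begin{proof}
Except with probability $K\pi_{1,m}$, the procedure agrees with the one that uses centered controls, so we analyze the latter. The singular values of an $r\times K$ standard Normal matrix lie within $\sqrt K+s$ of $\sqrt r$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. With $r=50K$ and $s=\sqrt K$, this gives $\frac12\Sigma_I\preceq\hat\Sigma_I\preceq2\Sigma_I$. The matrices $(\Sigma_I^{-1}+S^{-1})^{-1}$ and $(\hat\Sigma_I^{-1}+S^{-1})^{-1}$ are then within a factor $2$ of each other. So the noise is $\alpha$-calibrated, and Theorem~\ref{main} applies.

Now condition on $I$, $S$, $y$ and $Y$. The residual vectors of $\zeta$ and of the $N$ replicates are independent copies of $v$. For null $i$, the statistic is a function of their $i$th coordinates, and by linear model theory it has exactly the stated Student distribution. Lemma~\ref{conc} completes the proof.
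\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AM} A. El Alaoui and M. W. Mahoney (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{NeurIPS}.
\bibitem{ABH} P. Anderson, A. Bakshi and S. B. Hopkins (2026). Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.
\bibitem{AHR} P. Anderson, S. B. Hopkins and A. Rajaraman (2026). A simple algorithm for best separable state. arXiv:2608.10147.
\bibitem{AS} D. Azriel and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110.
\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280.
\bibitem{CD} X. Chen and R. W. Doerge (2014). A strong law of large numbers related to multiple testing Normal means. arXiv:1410.4276.
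\bibitem{CP} M. B. Cohen and R. Peng (2015). $\ell_p$ row sampling by Lewis weights. \emph{STOC}.
\bibitem{DS} K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.
\bibitem{EM} A. El Alaoui and A. Montanari (2021). An information-theoretic view of stochastic localization. arXiv:2109.00709.
\bibitem{Eld} R. Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176.
\bibitem{FHG} J. Fan, X. Han and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.
\bibitem{For} J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65.
\bibitem{FKC} C. Friguet, M. Kloareg and D. Causeur (2009). A factor model approach to multiple testing under dependence. \emph{J. Amer. Statist. Assoc.} 104.
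\bibitem{GS} J. A. Gagnon-Bartsch and T. P. Speed (2012). Using control genes to correct for unwanted variation in microarray data. \emph{Biostatistics} 13.
\bibitem{Hoe} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{Hou} J. Hou (2019). Empirical process of multivariate Gaussian under general dependence. arXiv:1910.09319.
\bibitem{Ind} P. Indyk (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} 53.
\bibitem{Mon} A. Montanari (2008). Estimating random variables from random sparse observations. \emph{European Trans. Telecommun.} 19.
\bibitem{Paj} A. Pajor (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.
\bibitem{PCQ} F. Pascal, Y. Chitour and Y. Quek (2014). Generalized robust shrinkage estimator and its application to STAP detection problem. \emph{IEEE Trans. Signal Process.} 62.
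\bibitem{RT} P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\bibitem{Tro} J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem{Tyl} D. E. Tyler (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16.
\bibitem{WZHO} J. Wang, Q. Zhao, T. Hastie and A. B. Owen (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45.
\end{thebibliography}
\end{document}
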